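# Multiplier-free equivalents of Positivstellensatz relaxations for quadratic distance problems

Claude

*Autonomous unpublished manuscript*

**Abstract—** The distance from the origin to the zero set of an even polynomial $w$ of degree $2m$ can be bounded by a homogeneous sum-of-squares test, or by Positivstellensatz relaxations with a free multiplier of degree $s$. Garulli, Masi and Vicino related the two for $s=0$. This paper shows that, for every even $s\ge 2m$, the Positivstellensatz relaxation is equivalent to a strict homogeneous test of the same size on an even power of $w$. For every even $s\ge0$, an explicit strictness margin is obtained, at the price of an $\varepsilon$-shift of the constraint and a degree increase by a factor $O(m)$. For normalized data, the margin does not depend on the number of variables. Its exponent in $\varepsilon$ is linear in $s$, and quartic examples show that this order is optimal for the test on $w^2$.

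## I. Introduction

Stability margins and estimates of domains of attraction often reduce to the distance from a point to a polynomial surface $w=0$. Sum of Squares (SOS) techniques give lower bounds on this distance. The H-relaxation of [2] tests whether a homogeneous form built from $w$ is SOS. The $GP_s$-relaxation searches for a Positivstellensatz certificate in which $w$ has an arbitrary multiplier of degree $s$. The main theorem of Garulli, Masi and Vicino [1] relates H to $GP_0$, while their examples indicate that $GP_2$ is stronger than H.

The closest earlier equivalence is that of de Klerk, Laurent and Parrilo [3], between SOS certificates on the sphere and Reznick's multipliers $\|x\|^{2r}$ [4]. It does not cover a free multiplier of $w$. Ahmadi and Hall [5] obtain convergent hierarchies by applying Reznick's test to sums of squared constraints. Zhao and Gan [6] show that the size of a Positivstellensatz certificate can be bounded polynomially in the inverse positivity margin. Their exponent comes from quantifier elimination and depends on the constraint system, including its dimension. Such bounds matter because SOS certificates of fixed degree may need doubly exponential coefficients [7].

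This paper extends the equivalence in [1] to nonconstant multipliers.

- For every even $s\ge2m$, the multiplier can be prescribed without loss. In particular, $GP_{2m(2N-1)}$ is the strict H-test applied to $w^{2N}$ (Theorem 4.1).
- For every even $s\ge 0$, feasibility of $GP_s$ for $w-\varepsilon$ gives a homogeneous certificate for $w^2-\theta^2$ of degree $O(m(s+1))$. Here $\theta$ is explicit, of order $\varepsilon^{ms+1}$, and independent of the dimension for normalized data (Theorem 4.2).
- The exponent of $\varepsilon$ must grow linearly with $s$, already for quartics (Theorem 4.3).

Section II states the problem and Section III the relaxations. The results are proved in Section IV, and Section V lists open points.

## II. Quadratic distance problems

Let $n\ge2$. The Canonical Quadratic Distance Problem (CQDP) of [1], [2] is
$$c_{min}=\min\{\|x\|^2:\ x\in\mathbb R^n,\ w(x)=0\},\qquad w=\sum_{i=0}^m w_{2i},$$
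where $w_{2i}$ is a form of degree $2i$. As in [1], the zero set is nonempty, $w_0>0$, and $w$ changes sign near a minimizer. Set
$$f_c(x)=\sum_{i=0}^m c^i\|x\|^{2(m-i)}w_{2i}(x).\tag{1}$$
This is $c^m w(x;c)$ in the notation of [1]. It equals $w(\sqrt c\,x)$ on the unit sphere $\mathbb S$.

For a form $F$ of degree $2d$, let $|F|_*$ be the least $M$ such that both forms $M\|x\|^{2d}\pm F$ are SOS. It is at most the spectral norm of any symmetric $G$ with $F=(x^{\otimes d})'Gx^{\otimes d}$. The size of the data is measured by
$$\mu=\sum_{i=0}^m|w_{2i}|_*\,c_{min}^{\,i}.$$

## III. Convex relaxations

The SOS forms of degree $2k$ make up a closed convex cone, with $\|x\|^{2k}$ in its interior. Call $F$ *strictly SOS* if it lies in this interior, that is, if $F-b\|x\|^{2k}$ is SOS for some $b>0$.

Write $g\succeq_k h$ if $g-h$ agrees on $\mathbb S$ with a sum of squares of polynomials of degree at most $k$. If $g\succeq_k0$ and $h\succeq_l0$, then $gh\succeq_{k+l}0$. The next lemma is the argument of [3].

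**Lemma 3.1:** If $g\succeq_k0$, the even part of $g$ agrees on $\mathbb S$ with an SOS form of degree $2k$.

*Proof:* The even part of $h^2$ is $h_e^2+h_o^2$, where $h_e,h_o$ are the even and odd parts of $h$. The part with the parity of $k$ agrees on $\mathbb S$ with a form of degree $k$. For the other part $\tilde h$, use $\tilde h^2=\sum_i(x_i\tilde h)^2$ on $\mathbb S$. $\diamondsuit$

A *functional of level $k$* is a linear functional $L$ on forms of degree $2k$ that is nonnegative on SOS forms. Extend it to polynomials of degree at most $2k$ by homogenizing their even parts. It then respects $\succeq_k$, and $L(1)>0$ unless $L=0$. By separation, an SOS form is strictly SOS if and only if no nonzero such functional vanishes on it.

For $b\ge0$, the polynomial $z^{2N}-b^N-Nb^{N-1}(z^2-b)$ is nonnegative on $\mathbb R$, hence SOS. Therefore
$$g^2\succeq_k b,\quad N\deg g\le k\quad\Longrightarrow\quad g^{2N}\succeq_k b^N.\tag{2}$$

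### A. Relaxations based on homogeneous forms

The relaxation $H_r$ is feasible at $c$ if $\|x\|^{2r}f_c$ is SOS. By Lemma 3.1, this means $f_c\succeq_{m+r}0$. The H-relaxation is $H_0$. The same definition applies to other even polynomials, such as $w^{2N}-\theta^{2N}$, for which $m$ becomes $2mN$.

For a relaxation $X$, let $\hat c^{X}(w)$ be the supremum of the $\bar c\ge0$ such that $X$ is feasible at every $c\in(0,\bar c]$.

### B. Positivstellensatz relaxations

Let $s$ be even. The relaxation $GP_s$ is feasible at $c$ if
$$p(x)(\|x\|^2-c)+t(x)w(x)-1\ \text{ is SOS}\tag{3}$$
for some polynomials with $\deg t\le s$ and $\deg p\le s+2m-2$. No sign condition is imposed on $t$. Clearly $\hat c^{GP_s}(w)\le c_{min}$.

**Lemma 3.2:** $GP_s$ is feasible at $c>0$ if and only if $\tau f_c$ is strictly SOS for some form $\tau$ of degree $s$.

*Proof:* Let $k=m+s/2$. From (3), $t(\sqrt c\,x)f_c\succeq_k1$. Take even parts and apply Lemma 3.1.

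Conversely, scale $\tau$ so that $F=\tau f_c-\|x\|^{2k}$ is SOS, and put $t(x)=\tau(x/\sqrt c)$. Then $F(x/\sqrt c)-tw+1$ has degree at most $2k$ and vanishes on $\|x\|^2=c$. It therefore equals $p(x)(\|x\|^2-c)$ with $\deg p\le 2k-2$. $\diamondsuit$

For $s=0$ and $c<c_{min}$, this is [1, Thm. 4.1] with "SOS" replaced by "strictly SOS". The replacement is necessary.

**Example 3.1:** Let $M$ be the Motzkin form, and let $\gamma>0$ be least such that $M+\gamma\|x\|^6$ is SOS. Put
$$g=\frac{M+\gamma\|x\|^6}{2\gamma},\qquad w=(1-\|x\|^2)^2(2-\|x\|^2)+g.$$
Then $f_c=(1-c)^2(2-c)\|x\|^6+c^3g$. Its minimum on $\mathbb S$ is $(1-c)^2(2-c)+c^3/2$, whose first positive root is simple and exceeds $2$. The form $f_c$ is SOS for $c\le2$ and strictly SOS for $c<1$, but $f_1=g$ is not strictly SOS. Hence $\hat c^{GP_0}=1$, while $\hat c^H\ge2$.

## IV. Relationships between the relaxations

### A. Equivalence between $GP_s$ and homogeneous tests on powers

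**Theorem 4.1:** Let $s\ge2m$ be even and $k=m+s/2$. Let $N\ge1$ be an integer such that $r=k-2mN\ge0$. For $c>0$, the following are equivalent:

a) $GP_s$ is feasible at $c$;

b) $\|x\|^{2r}f_c^{2N}$ is strictly SOS.

Moreover,
$$\hat c^{GP_s}(w)=\sup_{\theta>0}\ \hat c^{H_r}(w^{2N}-\theta^{2N}).\tag{4}$$

*Proof:* b) $\Rightarrow$ a). Use $\tau=\|x\|^{2r}f_c^{2N-1}$ in Lemma 3.2.

a) $\Rightarrow$ b). We use the kernel argument behind Finsler's lemma. Let $L$ be a functional of level $k$ that vanishes on $\|x\|^{2k-4m}f_c^2$. Then $L((x^\alpha f_c)^2)=0$ whenever $|\alpha|=k-2m$. By Cauchy–Schwarz, $L(x^\alpha f_ch)=0$ for all forms $h$ of degree $k$.

Thus $L$ vanishes on all multiples of $f_c$ of degree $2k$. One of these is strictly SOS by Lemma 3.2, so $L=0$. It follows that $f_c^2\succeq_kb$ for some $b>0$, and (2) gives b).

The inequality $\ge$ in (4) is now immediate. For the converse, let $\bar c<\hat c^{GP_s}(w)$. Since $f_0=w_0\|x\|^{2m}$, the forms $\|x\|^{2r}f_c^{2N}$ with $0\le c\le\bar c$ make up a compact set of strictly SOS forms. One $\theta>0$ therefore serves for all of them. $\diamondsuit$

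Both tests involve an SOS constraint of degree $2k$. When $s=2m(2N-1)$, the right side of (4) uses the original H-relaxation. The test on $w^2$ also dominates every $GP_s$ with $s<2m$, since $GP_{2m}$ does.

### B. A margin independent of the dimension

Theorem 4.1 does not say how small $\theta$ must be. The next result does.

**Theorem 4.2:** Let $s\ge0$ be even and $0<\varepsilon<w_0$.

a) With
$$\theta=\frac{\varepsilon}{3}\left(\frac{\varepsilon}{144\,m^3\mu}\right)^{ms},$$
one has
$$\hat c^{GP_s}(w-\varepsilon)\le\hat c^{H_{m(s+1)}}(w^2-\theta^2)\le\hat c^{H}(w^{s+4}-\theta^{s+4})\le\hat c^{GP_{2m(s+3)}}(w).\tag{5}$$

b) If $r\ge4m(ms+1)\sqrt{\mu/\varepsilon}\,\ln(216m^3\mu/\varepsilon)$, then $\hat c^{GP_s}(w-\varepsilon)\le\hat c^{H_r}(w)$.

The degrees in a) depend on neither $n$ nor $\varepsilon$. Part b) is a by-product that bounds the cost of not taking powers of $w$. Without any hypothesis on multipliers, the bound on $r$ in [8] grows linearly with $n$, and the order $\varepsilon^{-1/4}$ announced in [9] has constants depending on the instance.

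Two lemmas are needed. The first is an auxiliary effective form of a classical consequence of Knebusch's norm principle [10]. Its proof uses the standard observability argument for Lyapunov equations.

**Lemma 4.1:** Let $f$ be a positive definite form of degree $d=2m$. If $\tau f$ is strictly SOS for a form $\tau$ of degree $s$, then $q^2f$ is SOS for some nonzero form $q$ of degree $ms$.

*Proof:* Let $2k=d+s$. By strictness, $\tau f=\sum_ih_i^2$, where the forms $h_i$ include nonzero multiples of all monomials of degree $k$. Choose $e$ with $f(e)=1$. Then $P(\lambda)=f(x+\lambda e)$ is monic of degree $d$ over $\mathbb R[x]$.

Use the basis $1,\dots,\lambda^{d-1}$ of $\mathbb R[x][\lambda]/(P)$. Let $A$ be the matrix of multiplication by $\lambda$, so that $\det A=f$. Let the columns of $B$ be the coordinates of $h_i(\lambda):=h_i(x+\lambda e)$. Reduce the skew polynomial
$$G(\lambda,\zeta)=-\frac{\sum_i(h_i(\lambda)-h_i(\zeta))^2}{2(\lambda-\zeta)}$$
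modulo $P(\lambda)$ and $P(\zeta)$, obtaining $\sum_{i,j=0}^{d-1}\Omega_{ij}\lambda^i\zeta^j$ with $\Omega$ skew. Since $(\lambda-\zeta)G\equiv\sum_ih_i(\lambda)h_i(\zeta)$,
$$A\Omega-\Omega A'=BB'.\tag{6}$$
Each nonzero $\Omega_{ij}$ is a form of degree $2k-1-i-j$. Hence the Pfaffian $q$ of $\Omega$ is a form of degree $d(2k-d)/2=ms$.

To see that $q\ne0$, fix a real $x\notin\mathbb Re$. If $\Omega u=0$ with $u$ real, then (6) gives $B'u=0$, and then $\Omega A'u=0$. So if $\ker\Omega\neq0$, then $B'$ annihilates a complex eigenvector of $A'$. This eigenvector is proportional to $(1,z,\dots,z^{d-1})'$ with $P(z)=0$. All $h_i$ then vanish at $x+ze\ne0$, which is impossible.

By (6), $A\Omega=Z+EE'$ with $Z$ skew and $E=B/\sqrt2$. Consequently
$$q^2f=\det(A\Omega)=\det\left[\begin{pmatrix}Z&E\\-E'&0\end{pmatrix}+\begin{pmatrix}0&0\\0&I\end{pmatrix}\right].$$
The last determinant is a sum of principal minors of a skew matrix. Each is zero or the square of a Pfaffian. $\diamondsuit$

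The second lemma replaces an arbitrary SOS multiplier by one with certified upper and lower bounds. The multiplier is averaged over small translations, whose direction is governed by a functional that maximizes it.

**Lemma 4.2:** Let $f$ be a form of degree $2m$ with $|f|_*\le1$. Let $\sigma\ne0$ be an SOS form of degree $2a$ such that $\sigma f$ is SOS. For $0<\delta\le1$, there is a polynomial $\psi$ with
$$1\preceq_a\psi\preceq_{a+m}\kappa:=2(72m^3/\delta)^{2a},\qquad\psi\,(f+\delta)\succeq_{a+m}0.\tag{7}$$

*Proof:* Put $k=a+m$ and $\eta=\delta/(24m^3)$. Scale $\sigma$ so that $\|y\|^{2k}-\|y\|^{2m}\sigma(y)$ lies on the boundary of the SOS cone. A supporting hyperplane gives a functional $L$ of level $k$ with $L(1)=L(\sigma)=1$.

For polynomials in $(x,y)$, let $\succeq_j$ refer to $\mathbb S\times\mathbb S$ and total degree. Put $u=x+\lambda y$, with $|\lambda|\le1$. On $\mathbb S\times\mathbb S$, both $(1+|\lambda|)^2-\|u\|^2$ and $\|u\|^2-(1-|\lambda|)^2$ have the form $|\lambda|\,\|x\pm y\|^2$. Factoring differences of powers gives
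$$(1-|\lambda|)^{2j}\preceq_j\|u\|^{2j}\preceq_j(1+|\lambda|)^{2j}.\tag{8}$$
From now on, let $|\lambda|\le\eta$. By (8) and the scaling of $\sigma$,
$$(1-\eta)^{2m}\sigma(u)\preceq_k\|u\|^{2m}\sigma(u)\preceq_k\|u\|^{2k}\preceq_k(1+\eta)^{2k}.\tag{9}$$

Next, let $J=[-\frac1{2m},\frac1{2m}]$. By (8), $\pm f(x+\xi y)\preceq_m3$ for $\xi\in J$. Consider univariate polynomials $\phi$ of degree at most $2m$, with the supremum norm on $J$. By Markov's inequality, the functional $\phi\mapsto\phi(\lambda)-\phi(0)$ has norm at most $8m^3\eta$.

By finite-dimensional duality, this functional equals $\sum_i\alpha_i\phi(\xi_i)$ with $\xi_i\in J$ and $\sum_i|\alpha_i|\le8m^3\eta$. Hence $f(u)-f(x)\preceq_m24m^3\eta=\delta$, and
$$\sigma(u)(f(x)+\delta)\succeq_k\sigma(u)f(u)\succeq_k0.\tag{10}$$

Let $\mathbb E$ denote the average over $\lambda=\eta\cos(2\pi i/(2a+1))$, $0\le i\le2a$. For a form $g$ of degree $a\ge1$, expand $g(u)$ in the Chebyshev polynomials $T_j(\lambda/\eta)$, $j\le a$. These are orthogonal for $\mathbb E$. The last one has mean square $1/2$ and coefficient $2(\eta/2)^ag(y)$. Summing over the squares in $\sigma$ gives
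$$\mathbb E\,\sigma(u)\succeq_a(\eta/2)^{2a}\sigma(y),\tag{11}$$
which also holds for $a=0$.

Define $\psi(x)=(2/\eta)^{2a}\,\mathbb E\,L_y\sigma(u)$, where $L_y$ acts on $y$. If $\deg h\le j\le k$, then $L_y(h^2)$ is a positive semidefinite quadratic form in the coefficients of $h$ with respect to $y$. It is thus a sum of squares of polynomials in $x$ of degree at most $j$. So $L_y$ preserves (9)–(11). This proves (7), because $2(1+\eta)\le3$ and $((1+\eta)/(1-\eta))^{2m}\le2$. $\diamondsuit$

*Proof of Theorem 4.2:* Let $0<c<\hat c^{GP_s}(w-\varepsilon)$. Then $w>\varepsilon$ on the ball $\|x\|^2\le c$, so $c<c_{min}$. The form $f=(f_c-\varepsilon\|x\|^{2m})/\mu$ is positive definite, and $|f|_*\le1$ by (1). Lemmas 3.2, 4.1 and 4.2 give (7) with $a=ms$.

a) Take $\delta=\varepsilon/(2\mu)$. With all inequalities at level $a+3m$,
$$\kappa(f+2\delta)^2\succeq\psi(f+2\delta)^2=\psi(f+\delta)^2+2\delta\psi(f+\delta)+\delta^2\psi\succeq\delta^2.\tag{12}$$
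Hence $f_c^2\succeq_{m(s+3)}\mu^2\delta^2/\kappa\ge\theta^2$. This proves the first inequality in (5). The second follows from (2) and the third from (4), both with $N=s/2+2$.

b) We eliminate $\psi$ by Chebyshev polynomials, a device also used in [6]. Take $\delta=\varepsilon/(3\mu)$, $g=f+\delta$, and
$$\ell=\left\lceil(a+\tfrac12)\delta^{-1/2}\ln(72m^3/\delta)\right\rceil,\qquad\gamma=T_\ell(1+\delta)^{-2}.$$
Since $\delta\le1/3$, one has $T_\ell(1+\delta)\ge\frac12(1+\sqrt{2\delta})^\ell\ge\frac12e^{\ell\sqrt\delta}$. Thus $2\gamma\kappa\le\delta$.

The square $Q(z)=\gamma T_\ell(1-z)^2$ is at most $\gamma$ on $[0,2]$ and at least $1$ for $z\le-\delta$. So $U=2\gamma-zQ$ and $V=z+\delta+U$ are nonnegative on $(-\infty,2]$. Each has the form $S_0+(2-z)S_1$, with $S_0,S_1$ SOS of degree at most $2\ell$. Since $g\preceq_m2$, all four terms on the right of
$$g+\delta+2\gamma\kappa=V(g)+(\psi-1)U(g)+2\gamma(\kappa-\psi)+\psi gQ(g)$$
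are $\succeq0$ at level $a+m+2m\ell$. The same therefore holds for $f+3\delta$, which equals $f_c/\mu$ on $\mathbb S$. Finally, $a+2m\ell\le r$. $\diamondsuit$

### C. Optimality of the exponent

For quartic constraints, Theorem 4.2 gives $\theta$ of order $\varepsilon^{2s+1}$. The linear growth of this exponent cannot be avoided by raising $r$.

**Theorem 4.3:** Let $s=4j$, with $j\ge0$ an integer, and fix $r\ge0$. There is a sequence of CQDPs with $m=2$, $w_0=1$ and $\mu\le15$, together with shifts $\varepsilon\to0$, for which
$$\hat c^{GP_s}(w-\varepsilon)\le\hat c^{H_r}(w^2-\theta^2)\quad\Longrightarrow\quad\theta\le C\varepsilon^{(s+8)/16}.$$
The constant $C$ depends only on $s$ and $r$.

The examples are rescaled penalty versions of Grigoriev's knapsack system [11]. Related quartics give degree lower bounds in [12].

We use the following theorem of Blekherman, proved in [13]. Let $\nu\ge2R$, and let $\phi$ be a univariate polynomial of degree at most $2R$. Suppose that $\phi(y_1+\dots+y_\nu)$ agrees on $\{0,1\}^\nu$ with a sum of squares of polynomials of degree at most $R$. Then
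$$\phi=\sum_{l=0}^R\pi_l\,s_l,\qquad\pi_l(t)=\prod_{i=0}^{l-1}(t-i)(\nu-t-i),\tag{13}$$
where $s_l$ is a univariate SOS of degree at most $2(R-l)$.

*Proof of Theorem 4.3:* Let $K=j+\frac12$ and let $\nu$ be large. In the variables $x_0,\dots,x_\nu$, put
$$p_l=\sum_{i\ge1}x_i^l,\qquad v_0=p_2-Kx_0^2,\qquad v_i=x_i(x_i-x_0)\ \ (i\ge1),\qquad S=\sum_{i\ge0}v_i^2.$$

*Step 1: $S\succeq_{2j+2}2\beta$ for some $\beta>0$ independent of $\nu$.* Let $e$ be the elementary symmetric polynomial of degree $j+2$ in $x_1^2,\dots,x_\nu^2$. It is SOS. By Newton's identities, it is a fixed polynomial in the $p_{2l}$. Substituting $Kx_0^{2l}$ for each $p_{2l}$ turns it into $\binom K{j+2}x_0^{2j+4}$, and this coefficient is negative.

Set $b=-\binom K{j+2}/(K+1)^{j+2}>0$. Then $e+b(x_0^2+p_2)^{j+2}$ vanishes under the substitution. Moreover,
$$p_{2l}-Kx_0^{2l}=x_0^{2l-2}v_0+\sum_{i\ge1}v_ix_i\,\frac{x_i^{2l-2}-x_0^{2l-2}}{x_i-x_0}.$$
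Hence $e+b\|x\|^{2j+4}=\sum_{i\ge0}v_iz_i$, with forms $z_i$ of degree $2j+2$. Here $z_0=Z_0(x_0,p_2,p_4,\dots)$ and $z_i=x_iZ_1(x_i,x_0,p_2,p_4,\dots)$ for $i\ge1$, where $Z_0,Z_1$ are weighted homogeneous and independent of $\nu$.

Each argument $g$ of $Z_0,Z_1$ satisfies $g^2\preceq_{\deg g}1$. This property passes to products and, with a larger constant, to linear combinations. Thus $\sum_iz_i^2\preceq_{2j+2}C_1$, with $C_1$ independent of $\nu$. At level $2j+2$,
$$0\preceq\sum_i(C_1v_i/b-z_i)^2\preceq(C_1/b)^2S-C_1.$$
So $2\beta=b^2/C_1$ works.

*Step 2: the instance.* Change variables by $y_0=\sqrt\nu\,x_0$ and $y_i=x_i$ for $i\ge1$. Put
$$f(y)=S(x),\qquad w=1-\|y\|^2+f,\qquad\varepsilon=\beta/\nu^2.$$
The quadratic forms $\|y\|^2\pm v_0$ and $2\|y\|^2-(x_i-x_0)^2$ are nonnegative, so $|f|_*\le3$. The minimum of $w$ on $\|y\|^2=c$ is $1-c+c^2\min_{\mathbb S}f$, and $0<\min_{\mathbb S}f\le K^2/\nu^2$. Its first root is therefore simple and lies in $(1,2)$. Thus $w$ defines a CQDP with $\mu\le15$.

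The form $\|x\|^4-\|y\|^4/\nu^2$ is SOS. By Step 1, $\tau(f-\varepsilon\|y\|^4)$ is then strictly SOS for $\tau=\|x\|^{4j}$. Also,
$$f_c-\varepsilon\|y\|^4=c^2(f-\varepsilon\|y\|^4)+(1-c)(1-\varepsilon-\varepsilon c)\|y\|^4.$$
Its product with $\tau$ is strictly SOS for $0<c\le1$ and, by continuity, slightly beyond. Lemma 3.2 gives $\hat c^{GP_s}(w-\varepsilon)>1$.

*Step 3: the margin.* Suppose $\hat c^{H_r}(w^2-\theta^2)>1$. Then $\|y\|^{2r}(f^2-\theta^2\|y\|^8)$ is SOS. Set $y_0=\sqrt\nu$, let the other coordinates be in $\{0,1\}$, and write $t$ for their sum. The form becomes
$$\phi(t)=(\nu+t)^r\left[(t-K)^4-\theta^2(\nu+t)^4\right],$$
so (13) holds with $R=r+4$. Below, constants depend only on $j$ and $r$.

At the nodes $t_i=i\nu/(2R+2)$, $1\le i\le2R+1$, one has $\pi_l(t_i)\ge\nu^{2l}/C$ and $\phi(t_i)\le C\nu^R$. Hence $0\le s_l(t_i)\le C\nu^{R-2l}$. Lagrange interpolation gives $s_l(K)\le C\nu^{R-2l}$.

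Now $\pi_l(K)\ge0$ for $l\le j+1$, and $|\pi_l(K)|\le C\nu^l$ for all $l$. Therefore
$$\theta^2\nu^R\le-\phi(K)\le C\nu^{R-j-2}.$$
Since $\varepsilon=\beta/\nu^2$, this gives $\theta\le C\varepsilon^{(j+2)/4}$. $\diamondsuit$

### D. Conservatism of the tests on powers

Outside Hilbert's cases, no single multiplier makes all positive forms of given degree and dimension SOS [14]. The tests in (4), by contrast, become exact at a level independent of the coefficients.

**Corollary 4.1:** There is $N$, depending only on $n$ and $m$, such that every CQDP satisfies
$$c_{min}=\sup_{\theta>0}\hat c^H(w^{2N}-\theta^{2N}).$$
For $n=3$, one can take $N=1$ for every $m$.

*Proof:* By Theorem 4.1, it suffices to show that $F^{2N}$ is strictly SOS for every positive definite form $F$ of degree $d=2m$.

By [15, Thm. 1.4.4], every nonnegative form of degree $d$ becomes SOS after multiplication by a nonzero square whose degree $2a$ is bounded in terms of $n,m$. Taking leading forms makes this square homogeneous. After scaling $F$, apply Lemma 4.2 and (12) to $f=F-2\delta\|x\|^{d}$ with $\delta$ small. Then (2) gives the claim whenever $2mN\ge a+3m$.

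For $n=3$ we adapt the dual approach to Hilbert's theorem on ternary forms developed in [16], [17]. Suppose $F^2$ is not strictly SOS. Then it is annihilated by a functional $L$ spanning an extreme ray of the cone of functionals of level $d$. Let $W\ni F$ be the kernel of $g\mapsto L(g^2)$ on forms of degree $d$.

If a linear functional $L'$ vanishes on the degree-$2d$ part of the ideal $(W)$, then $L\pm tL'$ is nonnegative on squares for small $t$. By extremality, that part has codimension one. So $W$ has no common factor, and some $q\in W$ is coprime to $F$.

Choose real coordinates with no common complex projective zero of $F,q$ on $x_3=0$, and set $x_3=1$. The leading forms of $F,q$ are coprime. Hence polynomials of degree at most $2d-2$ span $\mathbb R[x_1,x_2]/(F,q)$, and $L$ descends to this algebra. Let $\mathcal A\ne0$ be its quotient by the kernel of the bilinear form $L(gh)$.

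The finite-dimensional algebra $\mathcal A$ has no real points, so it contains a square root of $-1$. Its nondegenerate form $L(gh)$ therefore has signature zero. This form is nonnegative on the image $\mathcal A_d$ of the polynomials of degree at most $d$. Thus $\dim\mathcal A_d\le\frac12\dim\mathcal A$.

Let $h_i=\dim\mathcal A_i/\mathcal A_{i-1}$. This is the Hilbert function of a graded quotient of $\mathbb R[x_1,x_2]$, so $h_i\ge\min(i+1,h_l)$ for $i\le l$. Coprimality of the leading forms gives $h_l\le\max(2d-1-l,0)$ for $l>d$. Hence $h_l\le h_{2d-2-l}$ for $d<l\le2d-2$. Also, $h_d>0$ if any later $h_l$ is positive. It follows that $\sum_{l>d}h_l<\sum_{i\le d}h_i$, a contradiction. $\diamondsuit$

## V. Conclusions

The equivalence between the strict H-test and $GP_0$ extends to every even multiplier degree $s\ge2m$, once the homogeneous test is applied to an even power of the constraint. After an $\varepsilon$-shift and an $O(m)$-fold increase in degree, the margin of the test has an explicit bound depending only on $m$, $s$, $\varepsilon$ and $\mu$. For quartics and the test on $w^2$, the exponent of $\varepsilon$ has the optimal order in $s$.

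Three points are not settled here: an exact multiplier-free equivalent for $0<s<2m$, the necessity of the factor $m$ in Theorem 4.2, and the least exponent $N$ in Corollary 4.1 for $n\ge4$.
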